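# On Progress in Race-Free Parameterized Phaser Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phaser program can violate an assertion, misuse a registration, race, or deadlock. Ganjei, Rezine, Henrio, Eles and Peng treat these errors one at a time, and deadlock is undecidable when the gaps between phases are unbounded. We ask whether one can decide that *nothing* goes wrong, counting every task that is blocked forever as an error. We prove that one can, for non-atomic programs with boundedly many phasers in use at a time. Tasks and gaps may be unbounded. In fact, every correct program of this kind is proved correct by a finite abstraction that truncates gaps and task counts. Each restriction is needed. The problem becomes undecidable if races on one variable are tolerated, if only circular waits count as blocking errors, if atomic statements are allowed, or if phasers are unbounded. The last result holds even without shared variables.

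## 1 Introduction

Phasers [16] generalize barriers. Tasks join and leave a phaser at runtime, and announcing arrival (`signal`) is separated from waiting for the others (`wait`). A task can therefore run arbitrarily many phases ahead of another.

Ganjei et al. [5] study phaser programs that spawn arbitrarily many tasks. For non-atomic programs with finitely many phasers, they decide the reachability of assertion errors, registration errors and races. They decide deadlock when the gaps between phases are bounded. Without such a bound, deadlock is undecidable already for four tasks and three phasers [4]. This appears to rule out a complete verifier.

A verifier, however, need not find the deadlocks of a program that it has already rejected for a race. It should also reject a program in which a task waits forever, whether or not that task lies on a cycle. Call a task *stuck* if it is at a `wait` that it passes in no continuation of the run. Call a program *correct* if it can reach no assertion error, registration error, race or stuck task. We ask whether correctness is decidable.

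Our contributions are the following. A phaser is *live* while some task is registered to it.

- For non-atomic programs and a fixed bound on live phasers, we show that correctness of a configuration depends on its gaps and task counts only up to a finite threshold (Theorem 1).
- We deduce that correctness is decidable for non-atomic programs with boundedly many live phasers, with no bound on tasks or gaps (Theorem 2). For those programs that can always stop, this decides the joint absence of exactly the four errors of [5] (Corollary 1).
- We prove that relaxing any one of the four restrictions listed in the abstract gives an undecidable problem (Theorems 3–5).

**Related work.** The closest works are [4, 5]. From [5] we take the language, the measurement of gaps from a level, the surjective ordering of configurations, and the idea of letting surplus tasks copy others. That ordering alone does not handle blocking errors, because enlarging a gap can remove a deadlock. We know of no earlier decision procedure for blocking errors with both unbounded tasks and unbounded gaps. Other approaches exclude deadlocks by restricting the language [16] or detect them at runtime [3]. Sharma, Bauer and Aiken [15] use determinism to check races and deadlocks together, for straight-line GPU code with a fixed set of threads.

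Commuting independent steps is a classical technique [9], and Lemma 3 is a persistent-set argument in the style of [7]. A precedent for combining commutation with well-quasi-ordering is the semilinearity theorem for persistent Petri nets [11]. Truncating counters is also standard [14], and is known to be complete for coverability in monotonic models [6]. What is new here is its completeness for a progress property. Monotonicity alone does not give this: for instance, soundness of reset workflow nets is undecidable [2].

**Outline.** Section 2 gives an example and Section 3 the definitions. Section 4 proves the threshold theorem, and Section 5 turns it into a procedure. Section 6 contains the undecidability results, and Section 7 concludes.

## 2 Motivating example

A *min-plus automaton* $A$ is a nondeterministic finite automaton whose transitions carry weights in $\mathbb N$. The value $A(w)$ is the least total weight of an accepting path labelled $w$, or $\infty$ if there is none. The program in Fig. 1 compares two such automata $A$ and $B$.

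```
main() {
  r = newPhaser(); p = newPhaser(); q = newPhaser();
  for each initial state s of A: asynch(Run[s,0], r, p);
  for each initial state s of B: asynch(Run[s,0], r, q);
  while(ndet()) { letter := any letter; r.next(); r.next(); }
  letter := end; r.next();
  while(ndet()) { p.next(); if(¬stop) { q.next(); } }
  exit;
}
Run[s,k](r, x) {
  k times: x.signal();
  r.next();
  for each letter a:
    if(letter = a) {
      r.next();
      for each transition (s,a,k',s'): asynch(Run[s',k'], r, x);
      exit;
    }
  End[s]; exit;
}
```

**Fig. 1.** Comparing two min-plus automata. The `for each` and `k times` constructs are unrolled, and `letter` is a tuple of shared Booleans. `End[s]` is empty for non-final `s`, and is `r.next()` for final states of $B$.

The main task broadcasts a word $w$. One task follows each path labelled $w$ and records the weight of that path in its signal phase. Since a `wait` tests the least signal phase, the main task can then pass $A(w)$ waits on `p` and $B(w)$ waits on `q`. Running out on `q` is a deadlock, because the final tasks of $B$ are waiting for the main task on `r`.

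It remains to choose `End[s]` for the final states of $A$.

1. With `while(true){}`, running out on `p` prevents the deadlock, but leaves the main task stuck.
2. With `stop := true`, running out on `p` prevents the deadlock, but there is a race on `stop`.
3. With the empty statement, a deadlock is reachable as soon as $B$ accepts some word, whatever the weights.

In the first two variants, deadlock depends on comparing two unbounded numbers. In both, the comparison is paid for with another error. Theorem 1 shows that this is unavoidable.

## 3 Phaser programs and correctness

We use the core language of [5]. A program has shared Boolean variables and finitely many task definitions, each with local phaser variables. A configuration consists of a valuation of the shared variables and finitely many tasks. Each task has a control sequence (its remaining code, drawn from a finite set) and bindings for its phaser variables. It also has a *wait phase* and a *signal phase* on each phaser to which it is registered. The initial configuration $c_{\rm init}$ has one task, running `main`, and all variables false.

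The statements are as follows.

- `v = newPhaser()` creates a phaser and registers the task with both phases $0$.
- `asynch(task, v1, …, vk)`, with distinct arguments, spawns a task registered to these phasers with its parent's phases.
- `v.drop()` deregisters the task. `exit` removes the task and its registrations.
- `v.signal()` increments the task's signal phase.
- `v.wait()` increments the task's wait phase. It is enabled only if that phase is smaller than all signal phases on the phaser. `v.next()` abbreviates `v.signal(); v.wait()`.
- Assignments, `assert`, `if` and `while` use Boolean conditions, which may contain the nondeterministic value `ndet()`.
- The *atomic* statement `v.next(){stmt}` fires when all tasks registered to the phaser are at it. One of them, chosen arbitrarily, continues with `stmt; v.next()`, and the others with `v.next()`.

Programs are non-atomic, meaning that they avoid the last statement, except in Theorem 5.

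Only differences between phases matter, so we allow phases in $\mathbb Z$. We consider only configurations in which every wait phase on a phaser is at most every signal phase on it, and no task has two variables naming the same phaser. Steps preserve both conditions. Write $\mu(p)$ for the least signal phase on a live phaser $p$. Since a spawned task inherits its phases, $\mu(p)$ never decreases. New tasks and phasers are named by their creator and a serial number, so names do not depend on the interleaving.

**Errors.** There are three kinds of *control error*.

- In an *assertion error*, a task is at an assertion that can evaluate to false.
- In a *registration error*, a task is about to use a variable that does not name a phaser to which it is registered.
- In a *race*, one task is at an assignment to a variable and another task is at a statement that reads or writes it.

A task at a wait on $p$ is *blocked by* each task whose signal phase on $p$ equals its wait phase. A *deadlock* is a cycle of tasks, each blocked by the next. A task is *stuck* in $c$ if it is at a wait and moves in no run from $c$.

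**Definition 1.** A program is *correct* if no reachable configuration has a control error or a stuck task.

A program *can always stop* if its task bodies end in `exit` and every reachable configuration can reach a configuration without successors.

**Lemma 1.** *All tasks of a deadlock are stuck. Conversely, suppose a program can always stop and has no assertion or registration errors. If it can reach a stuck task, then it can reach a deadlock.*

*Proof.* No task on a cycle can be the first of them to move. Conversely, a stuck task is still present when a configuration without successors is reached. There every task is blocked by some task, so there is a cycle. ∎

## 4 A gap-based characterization of correctness

Fix a program and a number $K$. A configuration *overflows* if some task is at `newPhaser` while at least $K$ phasers are live. A *fault* is a control error or an overflow. A configuration with at most $K$ live phasers is *safe* if it can reach no fault. It is *correct* if it is safe and can reach no configuration with a stuck task. Steps preserve both properties. Configurations in this section need not be reachable from $c_{\rm init}$.

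### 4.1 Relaxations

**Lemma 2 (Commutation).** *Let $c$ be safe, let $\rho$ be a run from $c$ to $e$, and let the task $u$ be enabled in $c$.*

1. *If $u$ does not move in $\rho$, and a step of $u$ leads from $c$ to $c'$, then $\rho$ leads from $c'$ to a successor of $e$.*
2. *If $u$ moves in $\rho$, then its first step can be moved to the front without changing $e$.*

*Proof.* Take two distinct enabled tasks in a configuration without a race. Neither is about to write a variable that the other is about to access. Neither can disable a wait of the other, since $\mu$ does not decrease. So a step of one leaves the available steps of the other unchanged, and the two steps commute. Both claims follow by induction along $\rho$. ∎

The *family* of a task consists of that task and the descendants it spawns from now on. A task is *silent* in $c$ if no member of its family executes an assignment in any run from $c$.

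**Definition 2.** A *relaxation* of $c$ is obtained by deleting some silent tasks, raising some signal phases, and lowering some wait phases.

Let $d$ be a relaxation of $c$. A retained task that is enabled in $c$ has exactly the same steps in $d$. The families of deleted tasks never change the shared variables. Erasing their steps therefore turns any run $c\to^*c'$ into a run $d\to^*d'$, which we call its *projection*, and $d'$ is a relaxation of $c'$.

The next lemma goes in the opposite direction.

**Lemma 3 (Transfer).** *Let $d$ be a safe relaxation of $c$, and assume:*

> (∗) *for every run $c\to^*c'$ with projection $d\to^*d'$, no task enabled in $d'$ is stuck in $c'$.*

*Then for every run $\rho$ from $d$ to a configuration $e$, there is a run from $c$ that moves every task moving in $\rho$, and whose projection ends in a configuration reachable from $e$.*

*Proof.* The hypotheses pass from $(c,d)$ to every such pair $(c',d')$. We use induction on the length of $\rho$, the empty run being trivial.

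Let $t$ make the first step of $\rho$. If $t$ is not at a wait, it is enabled in $c$. If it is at a wait, it is not stuck in $c$, by (∗). In either case some run from $c$ moves $t$. Cut that run just before the first step of a task $u$ that moves in $\rho$. Let the resulting prefix end in $c_1$, and let its projection end in $d_1$.

No task moves both in this prefix and in $\rho$. By repeated use of Lemma 2(1), $\rho$ leads from $d_1$ to a configuration $e_1$ reachable from $e$. The task $u$ is enabled in $c_1$, hence in $d_1$. By Lemma 2(2), we may reorder $\rho$ to begin with a step of $u$. This step is also available in $c_1$. Take it in both configurations, and apply the induction hypothesis to the rest of $\rho$. ∎

**Lemma 4.** *A safe relaxation of a correct configuration is correct.*

*Proof.* Let $d$ be a safe relaxation of a correct $c$. Condition (∗) holds because $c$ reaches no stuck task. Suppose $d\to^*e$ with $t$ stuck in $e$. Lemma 3 gives a run $c\to^*c'$ whose projection ends in some $e'$ reachable from $e$. The task $t$ is still at its wait in $e'$, hence also in $c'$. Some run from $c'$ moves $t$. Its projection moves $t$ from $e'$, a contradiction. ∎

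Adding silent tasks can destroy correctness, since two copies of a task may make incompatible choices. We show that few copies are needed for this. Write $c-t$ for $c$ with the task $t$ deleted.

**Lemma 5 (Few witnesses).** *Let $c$ be safe but not correct. Let $t_1,\dots,t_{K+2}$ be distinct silent tasks such that every $c-t_i$ is safe. Then some $c-t_i$ is not correct.*

*Proof.* Call a phaser $p$ *frozen* if some task is stuck at a wait on $p$. At most $K$ phasers are frozen at a time. A frozen phaser stays frozen, and $\mu(p)$ stays constant.

Each task reached from $c$ belongs to the family of exactly one task of $c$. Say that a family *holds* a frozen phaser $p$ if one of its members has signal phase $\mu(p)$ on $p$. A family that does not hold $p$ never will, because signal phases only grow and new members inherit them.

Choose $e$ reachable from $c$ with the largest number of frozen phasers. This number is positive. Subject to that, minimize the number of pairs consisting of a family and a frozen phaser that it holds. Then the frozen phasers, and the families holding each of them, are the same in all configurations reachable from $e$.

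Mark the family of one task $t$ stuck in $e$, and one holding family for each frozen phaser. At most $K+1$ families are marked, so the family of some $t_i$ is not. Project the run $c\to^*e$ to a run $c-t_i\to^*d$. Then $d$ is a safe relaxation of $e$, obtained by deletions only.

We check (∗) for $(e,d)$. Let $e\to^*e'$ project to $d\to^*d'$, and let a task $u$ of $d'$ be stuck in $e'$. It waits on a frozen phaser, so it is blocked by a member of a marked family. That member is present in $d'$ with the same phases. Hence $u$ is not enabled in $d'$.

By Lemma 3, if $t$ could move in a run from $d$, it could move in a run from $e$. So $t$ is stuck in $d$, and $c-t_i$ is not correct. ∎

### 4.2 Gaps and truncation

Give the live phasers of a configuration distinct numbers in $\{1,\dots,K\}$. Following [5], give each of them a *level* $\ell$ lying between its wait phases and its signal phases. A task with phases $(w,s)$ then has *wait gap* $\ell-w\ge0$ and *signal gap* $s-\ell\ge0$.

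The *type* of a task is a pair $(\kappa,z)$. The finite component $\kappa$ records its control sequence, the phasers to which it is registered, and the variables naming them. The vector $z\in\mathbb N^{2K}$ lists its gaps, with zeros where it is not registered. The valuation and the multiset of types determine all behaviour, and we call this pair a *levelled configuration*. Safety and correctness do not depend on the choice of numbers and levels.

Order types by $(\kappa,z)\le(\kappa',z')$ if $\kappa=\kappa'$ and $z\le z'$ componentwise. Write $c\sqsubseteq d$ if the valuations agree and some surjection $h$ from the tasks of $d$ to those of $c$ satisfies $\mathrm{type}(h(t))\le\mathrm{type}(t)$ for all $t$.

**Lemma 6 (Copying).** *Let $h$ witness $c\sqsubseteq d$, and let $d$ be safe. Then:*

1. *$c$ is safe.*
2. *If $h(t)$ moves in some run from $c$, then $t$ moves in some run from $d$.*
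3. *Every task of $c$ with at least two preimages is silent.*

*Proof.* We replay from $d$ an arbitrary run from $c$. We maintain equal valuations, a surjection $h$ on tasks, and a map $\pi$ on phasers, such that for each task $t$ of the replay:

- $t$ has the control sequence of $h(t)$;
- $\pi$ maps the registrations of $t$ bijectively to those of $h(t)$, respecting variable names;
- the signal phases of $t$ are at least, and its wait phases at most, those of $h(t)$.

This holds initially once all levels are shifted to $0$.

When a task $u$ moves, its preimages make the same step one after another. Their children are mapped to the child of $u$, and their new phasers to the new phaser of $u$. By the inequalities, a wait enabled for $u$ is enabled for each preimage. If $u$ is at an assignment, it has only one preimage, since two would race. So the invariant is maintained, which proves (2).

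Descendants of a task with two preimages also have at least two. This gives (3). Finally, a control error in the run is a control error in the replay, and the replay has at least as many live phasers. This gives (1). ∎

Let $T\ge2$. The *$T$-type* of a task is its type with all gaps capped at $T$. Write $c\equiv_Td$ if the valuations agree and each $T$-type occurs either equally often in $c$ and $d$, or at least $T$ times in both. There are finitely many classes, and increasing $T$ refines them.

Let $\lfloor c\rfloor_T$ be obtained from $c$ by capping the gaps at $T$ and then capping the multiplicities at $T$. It depends only on the class of $c$, belongs to that class, and satisfies $\lfloor c\rfloor_T\sqsubseteq c$. We call it the *least member* of the class.

**Lemma 7.** *For all sufficiently large $T$, safety is invariant under $\equiv_T$.*

*Proof.* For equal valuations, $b\sqsubseteq c$ is equivalent to the conjunction of two conditions:

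- the tasks of $b$ inject into tasks of $c$ of larger or equal type;
- every type occurring in $c$ is above some type occurring in $b$.

The first is a well-quasi-order by the lemmas of Dickson and Higman [8]. The second is one because the upward-closed subsets of $\mathbb N^{2K}$ are well-quasi-ordered by reverse inclusion [12]. Hence $\sqsubseteq$ is a well-quasi-order, as also shown in [5, Sect. 4].

By Lemma 6(1), the unsafe configurations form an upward-closed set, so they have a finite basis. Let $T$ be at least every gap and every number of tasks in that basis. For $b$ in the basis, both conditions above depend only on the $\equiv_T$-class of $c$. ∎

**Theorem 1.** *For every non-atomic program and every $K$, there is a $T$ such that correctness of levelled configurations is invariant under $\equiv_T$.*

*Proof.* Choose $N\ge K+2$ large enough for Lemma 7. A *sample* of $c$ is obtained by keeping $\min(n,N)$ tasks of each $N$-type that occurs $n$ times, with their gaps unchanged. Every sample is $\equiv_N$-equivalent to $c$.

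*Step 1: $c$ is correct if and only if all its samples are.* If $c$ is unsafe, so are its samples. Assume therefore that $c$ is safe.

A task whose $N$-type occurs at least $N$ times is silent. Indeed, adding an identical copy of it gives a configuration in the same class, hence a safe one, and Lemma 6(3) applies. So the samples are safe relaxations of $c$. By Lemma 4, they are correct if $c$ is.

Now suppose that $c$ is not correct. If some $N$-type occurs more than $N$ times, then deleting any one task of that type preserves the class, and hence safety. By Lemma 5, some such deletion leaves a configuration that is not correct. Repeating this ends in a sample that is not correct.

*Step 2: gaps in samples can be capped.* Call a configuration *small* if no $N$-type occurs more than $N$ times. The small configurations of one $\equiv_N$-class all have the same number of tasks of each $N$-type. Listing their tasks in a fixed order of $N$-types encodes them by vectors of gaps of one fixed dimension.

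Let $z\le z'$ be two such vectors. The configuration encoded by $z'$ is a relaxation of the one encoded by $z$. It is safe if the latter is, since they lie in the same class. By Lemma 4, the correct vectors are upward closed among the vectors of the class. By Dickson's lemma, they have finitely many minimal elements.

Let $T\ge N$ bound the entries of these minimal elements, over all the finitely many classes. Then capping the gaps of a small configuration at $T$ does not change whether it is correct.

*Step 3.* Let $c\equiv_Td$. A sample uses at most $N\le T$ tasks of each $T$-type. Hence $c$ and $d$ have the same samples once gaps are capped at $T$. By Steps 1 and 2, both are correct or neither is. ∎

## 5 A verification procedure

The proof of Theorem 1 does not compute $T$. Our procedure searches for it.

There are two kinds of *gap step* between levelled configurations.

- A program step that keeps the levels fixed. A wait is allowed only if the task's wait gap is positive. A new phaser receives an unused number and level $0$.
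- A *tick*, which increments the level of a phaser all of whose signal gaps are positive.

Up to its first fault, every run becomes a sequence of gap steps once ticks are inserted. Indeed, if an enabled wait has wait gap $0$, then all signal gaps on its phaser are positive.

Let $G_T$ be the finite graph on $\equiv_T$-classes with an edge from $C$ to $D$ whenever some member of $C$ has a gap step into $D$. This graph is computable. A gap step lowers each gap that it keeps by at most one, and either moves a single task or is a tick. So if $c$ has a gap step to $d$, then $\lfloor c\rfloor_{T+1}$ has one into the $\equiv_T$-class of $d$. Since $T\ge2$, having a fault is a property of the class.

**Lemma 8.** *It is decidable whether a given levelled configuration is safe, and whether a given task is stuck in a safe configuration.*

*Proof.* If $c$ is unsafe, enumerating runs finds a fault. If $G_T$ has no path from the class of $c$ to a faulty class, then $c$ is safe. For safe $c$ this happens once $T$ satisfies Lemma 7, because an edge leaving a class of safe configurations then enters another such class. Running both searches in parallel decides safety.

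Now let $c$ be safe and let $t$ be at `v.wait()`. Replace the control sequence of $t$ by `v.wait(); assert(false)`, enlarging the finite set of control sequences accordingly. The new configuration is safe exactly when $t$ is stuck in $c$. ∎

```
check(prg):
1  K := 1
2  while c_init is unsafe for K:
3     find a reachable fault
4     if it is a control error, return incorrect; otherwise K := K+1
5  for T = 2, 3, ...:
6     if a configuration reachable in at most T steps has a stuck task,
         return incorrect
7     if the least member of every class reachable in G_T from the class
         of c_init is safe and has no stuck task, return correct
```

**Theorem 2.** *Correctness is decidable for non-atomic programs whose number of live phasers is bounded. The bound need not be given, and tasks and gaps may be unbounded.*

*Proof.* Each test is effective by Lemma 8, and every answer `incorrect` comes with a reachable error.

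Suppose line 7 answers `correct`. Then $c_{\rm init}$ is safe, so every reachable $c$ is safe. With suitable levels, $c$ lies in a class reachable in $G_T$. Its least member $\lfloor c\rfloor_T\sqsubseteq c$ has no stuck task. By Lemma 6(2), neither has $c$.

The first loop ends at the latest when $K$ reaches the bound, since overflows are then unreachable. If a stuck task is reachable, line 6 eventually finds it. Otherwise $c_{\rm init}$ is correct. Take $T$ from Theorem 1. An edge leaving a class of correct configurations enters a class with a correct member, all of whose members are therefore correct. So line 7 succeeds for this $T$. ∎

Lemma 1 now gives a statement about exactly the errors of [5].

**Corollary 1.** *Consider non-atomic programs with boundedly many live phasers that can always stop. It is decidable whether such a program is free of assertion errors, registration errors, races and deadlocks, all at once. In particular, deadlock is decidable for those without control errors.*

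Our bound concerns all runs of the program. This differs from the undecidable $K$-control-reachability problem of [5], where runs exceeding a bound may exist and are discarded.

## 6 Limitations of deciding correctness

We first show that Theorem 2 must count both stuck tasks and races as errors. Krob [10] proved that equality of the functions computed by two min-plus automata over $\mathbb N$ is undecidable (see also [1]). Hence it is undecidable whether $B(w)<A(w)$ for some word $w$.

**Theorem 3.** *The following are undecidable for non-atomic programs with three phasers:*

1. *reachability of a deadlock, for programs without control errors;*
2. *reachability of a stuck task, for programs whose only control errors are races on one variable.*

*Proof.* Use variants 1 and 2 of Fig. 1. A task representing a path of length $j$ reads `letter` after passing barrier $2j+1$ on `r` and before signalling barrier $2j+2$. The main task writes `letter` only before signalling an odd barrier, having passed all earlier ones. So there is no race on `letter`, and the only possible control errors are races on `stop` in variant 2.

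We show that in both variants a deadlock is reachable exactly when $B(w)<A(w)$ for some $w$.

A task at a wait on `r` has signal phase one more than its wait phase. So no cycle consists only of waits on `r`, and every deadlock contains the main task in its last loop. At that stage a word $w$ has been broadcast. Each path labelled $w$ has produced a task whose signal phase on `p` or `q` is the weight of the path, and the tasks for shorter paths have exited.

Besides the main task, only the final tasks of $B$ can now be blocked. They cannot exit before the main task does. So a deadlock requires the main task to be at wait number $B(w)+1$ on `q`. It has then passed $B(w)+1$ waits on `p` while `stop` was false, that is, before any final task of $A$ left. Therefore $B(w)<A(w)$.

Conversely, suppose $B(w)<A(w)$. Broadcast $w$, let the non-final tasks exit, and delay the final tasks of $A$. Let the final tasks of $B$ reach their last wait. The main task then deadlocks in iteration $B(w)+1$.

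This proves (1). Variant 2 can always stop, so (2) follows from Lemma 1. ∎

With unboundedly many phasers, [5] proves control reachability undecidable by passing messages through shared variables. For blocking errors, synchronization alone suffices.

**Theorem 4.** *With unboundedly many live phasers, correctness and deadlock are undecidable, even for non-atomic programs without shared variables in which each task alternates signals and waits on each phaser.*

*Proof.* We reduce from reachability of the final state in a two-counter machine [13]. Encode the counters $x,y$ by $2^x3^y$. Every instruction becomes one or two transitions $\tau=(s,k,l,k',l',s')$. Such a transition leads from state $s$ with value $kn+l$ to state $s'$ with value $k'n+l'$, for any $n\in\mathbb N$. For instance, incrementing $x$ is $n\mapsto2n$, and testing $y$ for zero is $3n+l\mapsto3n+l$ for $l\in\{1,2\}$. The initial value is $1$.

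Let `round(p,q)` abbreviate `p.signal(); q.signal(); p.wait(); q.wait()`. The macro `extend(s)` creates phasers `p'` and `q'`. It then chooses between spawning `Node[τ](p',q')` for one transition τ leaving `s`, spawning `Last(p',q')` if `s` is final, and spawning nothing.

```
main()       { extend(s0); round(p',q'); q'.next(); exit; }
Node[τ](p,q) { extend(s');
               l times: round(p,q);  l' times: round(p',q');
               while(ndet()) { k times: round(p,q);  k' times: round(p',q'); }
               asynch(Half,p,p'); p.drop(); p'.drop(); q'.next(); exit; }
Half(p,p')   { p.next(); exit; }
Last(p,q)    { while(ndet()) { round(p,q); } p.next(); exit; }
```

The program has no control errors and can always stop. By Lemma 1, it suffices to consider deadlocks.

A run builds a line of *nodes*, with `main` on the left. Each node consists of one task and possibly its `Half`. Adjacent nodes share a *link* of two phasers. Call the wait in a task's final `next` a *closing* wait.

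Consider a deadlock cycle. No task blocks itself, and a node's task drops the phasers it shares with its `Half` before waiting again. So every edge of the cycle crosses a link, and every link crossed is crossed in both directions.

Take two waits that cross one link in opposite directions, by nodes that have completed $i$ and $i'$ rounds on it. The first wait has wait phase $i$. All signal phases of the second node on the link are at least $i'$, and at least $i'+1$ if the second wait lies inside a round. Thus $i'\le i$, strictly in the latter case. By symmetry, $i=i'$ and both waits are closing.

At the left end of the cycle, a task therefore blocks a closing wait on `p'` and itself waits on `q'`. Only `main` can do this. At the right end, a task blocks a closing wait on `q` and itself waits on `p`. Only `Last` can do this. So the cycle spans the whole line, and the two sides of every link agree on its number of rounds. These numbers form a computation reaching the final state.

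Conversely, resolve all choices according to such a computation, and take a maximal run, which is finite. A closing wait needs one more signal than the other side ever issues. So `main` can exit only after the task of the next node has exited, and so on up to `Last`. In turn, `Last` can exit only after the preceding `Half` has exited, and so on back to `main`. Hence `main` never exits, and the run ends in a deadlock. ∎

The last construction stores each counter twice, as a number of tasks and as a gap. The first representation blocks a wait when the counter is positive, and the second blocks a wait when it is zero. Exactly one of the two waits can go first, which gives a zero test without a race.

**Theorem 5.** *With atomic statements, correctness and deadlock are undecidable, even for programs with five phasers and no control errors.*

*Proof.* Take a deterministic two-counter machine that decrements only positive counters. The main task creates a phaser `r`, and phasers `a` and `g` for each counter. For each counter `x` it spawns one worker `W(r,a,g)` and drops `a`. It keeps the machine state in variables that no other task uses, and simulates an instruction on `x` as follows.

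```
cmd := the instruction; zero := false; r.next();
if it is a decrement or a test: g.next();
if it is a test: choose the next state by reading zero;
r.next(); r.next();
```

The workers for `x` run the following code, where `again` abbreviates `r.next(); asynch(W,r,a,g); exit`.

```
W(r,a,g) {
  r.next();
  if(cmd = inc x)  { g.signal(); a.next(){ asynch(New,r,a,g); } }
  if(cmd = dec x)  { a.next(){ exit; } }
  if(cmd = test x) { a.next(){ asynch(Lead,r,a,g); exit; } }
  r.next();
  if(cmd = test x) { a.next(); g.signal(); }
  again;
}
New(r,a,g)  { a.next(); r.next(); again; }
Lead(r,a,g) { a.next(); r.signal(); a.next();
              zero := true; g.signal(); r.wait(); again; }
```

Between instructions, the value $n$ is represented by $n+1$ workers with equal phases. Their signal phase on `g` exceeds the main task's wait phase by $n$. Increments and decrements preserve this invariant, because exactly one worker executes the atomic block. The barriers on `r` separate the main task's writes from all accesses by workers. So the only possible race is between `Lead`'s write and the main task's read of `zero` during a test.

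If $n>0$, the main task passes its wait on `g` at once. `Lead` passes its second wait on `a` only after the other workers have passed the second barrier on `r`, hence after the main task has read `zero`. The main task reads false.

If $n=0$, `Lead` is left alone on `a` and proceeds. The main task passes its wait on `g` only after `Lead` has written `zero` and signalled. It reads true.

In both cases there is no race, the instruction can be completed, and the invariant is restored. Once the executor of the atomic block is chosen, each task follows a fixed finite sequence of steps through the instruction, and enabled steps stay enabled. So every interleaving can be completed, and no task gets stuck during the simulation.

If the machine halts, let the main task execute `r.wait()`, on which it blocks itself. The program then reaches a deadlock if the machine halts, and is correct otherwise. ∎

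## 7 Conclusion

For non-atomic programs with boundedly many live phasers, deadlock alone is undecidable, but the absence of all control errors and stuck tasks is decidable. A correct program of this kind may build up arbitrarily large gaps and arbitrarily many tasks, yet its correctness never depends on their exact values beyond a threshold. Table 1 collects the results.

| Live phasers | Atomic | Races | Blocking error | Status |
|---|---|---|---|---|
| bounded | no | counted as errors | stuck task | **decidable** (Thm. 2) |
| three | no | absent | cycle only | undecidable (Thm. 3) |
| three | no | tolerated on one variable | stuck task | undecidable (Thm. 3) |
| unbounded | no | no shared variables | either | undecidable (Thm. 4) |
| five | yes | absent | either | undecidable (Thm. 5) |

**Table 1.** Summary of the results. The number of tasks is unbounded in every row.

Our threshold comes from well-quasi-ordering arguments, and we give no explicit bound on it. Its growth, and the exact complexity of deciding correctness, remain open.
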